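# A Short Proof of the VC Dimension Bounds for Mutually Exclusive Oblivious Decision Trees

Claude

*Autonomous unpublished manuscript*

**Keywords**
VC Dimension, Oblivious Decision Trees, Naïve Bayes Combination, Feature Set Partitioning

**Abstract**
Rokach's genetic algorithm for feature set partitioning relies on upper and lower bounds for the Vapnik-Chervonenkis (VC) dimension of oblivious decision trees combined by naïve Bayes. This paper gives a short, self-contained proof of these bounds. One induction shows that a $d$-dimensional space of functions induces at most $e^d2^{m/2}$ dichotomies on $m$ points. Multiplying by the number of forests and taking logarithms gives the upper bound, in a slightly stronger form. The proof needs no theorem on threshold neurons, no Sauer lemma, no estimate of a binomial sum and no transcendental inequality. It also corrects a counting step in the published argument.

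## 1. Introduction and Motivation

In feature set partitioning, classifiers are trained on disjoint groups of features and their predictions are combined. Rokach [1] takes the classifiers to be oblivious decision trees (ODTs), combines them by naïve Bayes, and ranks candidate partitions by a generalization bound. The ranking rests on Theorem 1 of Ref. [1], which bounds the VC dimension of the combined classifier from both sides.

The published proof of the upper bound multiplies the number of forests by the number of dichotomies that one forest induces on $m$ points. The second factor is quoted from the theory of higher-order neurons, and it is a polynomial in $m$. One must then determine where $2^m$ overtakes the product.

The aim of this paper is to show that the polynomial estimate is unnecessary. The theorem allows a factor of 2 in front of the logarithm of the number of forests, so a dichotomy bound that grows like $2^{m/2}$ is sufficient. Such a bound can be proved directly in a few lines, and it leaves an inequality that is linear in $m$.

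Section 2 describes earlier work. Section 3 defines the hypothesis class. Section 4 states the theorem and the two lemmas behind it. Section 5 compares the proof with its alternatives, and Section 6 concludes. Complete proofs are in the appendix.

## 2. Related Works

The relevant literature concerns the capacity of trees, the linear form of naïve Bayes, and the counting of dichotomies. None of the results below is assumed in our proofs.

### 2.1 VC dimension of decision trees

Bounds for oblivious trees go back to Maimon and Rokach [2, 3]. We compare with the proof printed in Ref. [1], and we know of no simpler published proof of that theorem. We keep its outline, which is a union bound over forests, and its treatment of a single tree. We also keep its encoding of a tree by a word, credited there to Wallace [4]. Leboeuf *et al.* [5] review VC bounds for other kinds of trees and treat real-valued features.

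### 2.2 The linear form of naïve Bayes

It is classical that naïve Bayes log-odds are linear in indicator variables. Jaeger [6], Nakamura *et al.* [7] and Varando *et al.* [8] study this representation, its converse, and its extensions to Bayesian networks. Our lower bound is the usual construction that shatters the origin and the unit vectors by halfspaces, carried out with leaf indicators. It makes explicit the idea, sketched in Ref. [1], of neutralizing selected leaves.

### 2.3 Counting dichotomies

Schläfli's count of the regions of a hyperplane arrangement, in the form given by Cover [9], proceeds by deleting one point at a time. It leads to a sum of binomial coefficients. Ref. [1] uses such a count through a lemma of Schmitt [10].

The usual alternative for a union of linear classes is to compute the VC dimension of each class, apply Sauer's lemma, and estimate the resulting sum. Abramovich and Grinshtein [11] do this for sparse halfspaces. Aaronson *et al.* [12, Lemma 2] use Sauer's lemma and a Chernoff bound to show that a union of $M$ classes of VC dimension at most $d$ has VC dimension at most $4d+10\ln M$. That coefficient of $\ln M$ is too large for the present theorem.

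### 2.4 Originality and contribution

The deletion step in our induction is that of Schläfli and Cover. The resulting inequality could also be derived from their count by the standard exponential estimate of a binomial tail. This paper contributes:

- The use of the exponential bound itself as the induction hypothesis. The binomial sum never appears, and the constant $2\log(2e)$ is read off directly.
- A count of forests that remains valid when the trees have different sizes.
- A complete proof of both bounds, with the upper bound for $\omega>1$ trees lowered by $2\omega\log(2e)$.

## 3. Problem Formulation

The instance space is $X=\{0,1\}^n$ and the classes are 0 and 1. Logarithms are to base 2, as in the proof in Ref. [1]. We write $[E]$ for 1 if $E$ holds and 0 otherwise. A *dichotomy* of $S\subseteq X$ is a map $S\to\{0,1\}$. A family $H$ of classifiers *shatters* $S$ if it realizes every dichotomy of $S$, and $VC(H)$ is the largest size of a shattered set.

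**Definition 1: Forest of Mutually Exclusive ODTs**

A *shape* is a rooted tree in which every inner node has a 0-child and a 1-child. An *ODT* with $l\ge1$ layers and $t$ terminal nodes (leaves) is a shape of depth $l$ with $t$ leaves, together with a list of $l$ distinct features. All inner nodes at depth $j-1$ test the $j$-th feature of the list.

A *forest* is a set of $\omega$ ODTs, no two of which share a feature. It has *type* $\vec L=(l_1,\dots,l_\omega)$, $\vec T=(t_1,\dots,t_\omega)$ if its trees can be numbered so that tree $i$ has $l_i$ layers and $t_i$ leaves.

Throughout, we fix a type for which a forest exists. In particular, every $t_i\ge2$. For a leaf $v$, let $\mathbf 1_v(x)=[x\text{ reaches }v]$. Every leaf is reached by some instance, because no path tests a feature twice.

**Definition 2: Naïve Bayes Combination**

Given a forest, choose a prior probability $p\in(0,1)$ of class 1, and a probability $p_v\in(0,1)$ of class 1 at each leaf $v$. (The Laplace correction used in Ref. [1] excludes the leaf values 0 and 1.) An instance that reaches the leaves $v_1,\dots,v_\omega$ is classified by comparing

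$$\frac{\prod_i p_{v_i}}{p^{\,\omega-1}}\qquad\text{with}\qquad\frac{\prod_i(1-p_{v_i})}{(1-p)^{\omega-1}}.$$

With $\lambda(q)=\log\frac{q}{1-q}$, the logarithm of the ratio of these quantities is the *score*

$$s(x)=(1-\omega)\lambda(p)+\sum_v\lambda(p_v)\,\mathbf 1_v(x).\tag{1}$$

A positive score gives class 1 and a negative score gives class 0. Each classifier sends all its ties to one class, which in Ref. [1] is the class with the larger prior.

Let $H$ be the family of all classifiers obtained in this way from all forests of the given type. The problem is to bound $VC(H)$ in terms of

$$F=\sum_{i=1}^{\omega}t_i,\qquad d=F-\omega+1,\qquad \ell=\sum_{i=1}^{\omega}l_i,\qquad U=\frac{n!}{\omega!\,(n-\ell)!}\prod_{i=1}^{\omega}\binom{2t_i-4}{t_i-2}.$$

The quantities $F$ and $U$ are those of Ref. [1].

## 4. Bounds on the VC Dimension

### 4.1 Counting Forests

**Lemma 1: The Number of Forests**

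*There are at most $2^dU$ forests of the given type. If $\omega=1$, there are at most $U$.*

The proof in Ref. [1] uses the count $U$ for every $\omega$, dividing by $\omega!$ to discard the order of the trees. This can undercount when the trees have different sizes.

Example: Let $n=3$, $\vec L=(1,2)$ and $\vec T=(2,3)$, so that $U=6$. There are three choices of feature for the smaller tree. The larger tree then has two feature orders and two shapes. Hence there are 12 forests.

### 4.2 Counting Dichotomies

For a vector space $V$ of real functions on $X$, let $D(V,S)$ be the number of dichotomies of $S$ of the form $x\mapsto[f(x)>0]$ with $f\in V$.

**Lemma 2: The Number of Dichotomies**

*If $\dim V\le k$ and $|S|=m$, then $D(V,S)\le e^k\,2^{m/2}$.*

### 4.3 The Main Theorem

The scores of one forest lie in a space of dimension at most $d$. By the two lemmas, a shattered set of size $m$ therefore satisfies $2^m\le(2e)^d\,U\,2^{m/2}$. This gives the main case of the following theorem.

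**Theorem 1: VC Dimension of a Naïve Bayes Forest**

*The family $H$ satisfies*

$$F-\omega+1\;\le\;VC(H)\;\le\;\begin{cases}F+\log U,&\omega=1,\\[2pt] 2(F-\omega+1)\log(2e)+2\log U,&\omega>1.\end{cases}$$

Theorem 1 of Ref. [1] is the same statement with the larger quantity $2(F+1)\log(2e)+2\log U$ in the second case, so it follows in full. The proof is in Appendix A.3.

## 5. Discussion

Table 1 sets the two proofs side by side.

Table 1: The steps of the two proofs

| Step | Ref. [1] | This paper |
|---|---|---|
| Dichotomies of one forest | Conversion to a higher-order neuron, then a quoted binomial-sum count and its polynomial estimate | One induction, proved in full |
| Bounding $m$ | Solving $2^m\le2U\left(\frac{em}{F+1}\right)^{F+1}$, with the calculation omitted | Taking logarithms |
| Number of forests | Division by $\omega!$, which can undercount | Sorting the trees by root feature |
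| Lower bound | Sketch | Explicit points and one formula |

The simplification lies in the first two rows. The last two rows supply details that a complete version of the published proof would also need.

The route through Sauer's lemma (Section 2.3) requires three results: the VC dimension of a linear class, Sauer's lemma itself, and a binomial tail estimate. Lemma 2 replaces all three, and its proof is about as long as the usual induction for Sauer's lemma alone.

## 6. Conclusions

The VC dimension bounds for mutually exclusive ODTs follow from a count of forests, one induction and an explicit shattered set. The proof becomes simpler because it asks for less about each forest: a growth rate of $2^{m/2}$ is easier to establish than polynomial growth, and easier to use. Although the published count of forests needs a correction, the theorem of Ref. [1] holds as stated.

## Appendix: Proofs

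### A.1. Proof of Lemma 1

Sort the trees by the index of their root feature. A forest is then determined by four choices.

1. *The set of root features.* There are $\binom n\omega$ possibilities.

2. *The numbers of leaves $t'_1,\dots,t'_\omega$, in sorted order of the trees.* This list is a rearrangement of $\vec T$, so there is one possibility if $\omega=1$. In general it is determined by the partial sums of the positive integers $t'_i-1$. These sums form a subset of $\{1,\dots,F-\omega\}$, so there are at most $2^d$ possibilities.

3. *The shapes.* A shape with $t\ge2$ leaves is determined by its preorder word, which has $t-1$ letters "inner" and $t$ letters "leaf". The first letter is "inner" and the last two are "leaf", which leaves at most $\binom{2t-4}{t-2}$ words. Hence there are at most $\prod_i\binom{2t_i-4}{t_i-2}$ possibilities.

4. *The other $\ell-\omega$ features, listed tree by tree and layer by layer.* The shapes already fix how many belong to each tree. There are $(n-\omega)!/(n-\ell)!$ possibilities.

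The bounds in items 1, 3 and 4 multiply to $U$. ∎

### A.2. Proof of Lemma 2

We use induction on $m$, for all $V$ and $k$ at once. For $m=0$ there is one dichotomy, and $1\le e^k$.

For $m\ge1$, pick $x\in S$ and let $S'=S\setminus\{x\}$. Then $D(V,S)=D(V,S')+b$, where $b$ counts the dichotomies of $S'$ that $V$ extends to $x$ in both ways.

Such a dichotomy is induced by two functions $f,g\in V$ with $f(x)>0\ge g(x)$. Some convex combination of $f$ and $g$ vanishes at $x$. It induces the same dichotomy of $S'$, because $(0,\infty)$ and $(-\infty,0]$ are convex. Thus $b\le D(V_x,S')$, where $V_x=\{h\in V:h(x)=0\}$.

If $b>0$, then $V_x\ne V$, so $\dim V_x\le k-1$. Whether or not $b=0$, the induction hypothesis gives

$$D(V,S)\le\left(e^k+e^{k-1}\right)2^{(m-1)/2}\le e^k\,2^{m/2},$$

since $1+1/e<1.4<\sqrt2$. ∎

### A.3. Proof of Theorem 1

Fix a forest. The zero vector $\mathbf 0$ reaches one leaf in each tree. Let $B$ be the set of the other $F-\omega$ leaves, and let $V$ be the span of all the leaf indicators. The indicators of each tree sum to 1. Hence $V$ is also spanned by the constant 1 and the functions $\mathbf 1_v$ with $v\in B$, and so $\dim V\le d$.

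By Equation (1), every score lies in $V$. Conversely, every function $\sum_vw_v\mathbf 1_v$ in $V$ is a score: take $p=1/2$ and $p_v=\lambda^{-1}(w_v)$.

**Upper bound.** Suppose that $H$ shatters a set of $m$ points.

If $\omega=1$, each classifier is constant on each of the $F$ leaves of its tree. Lemma 1 gives $2^m\le|H|\le2^FU$, that is, $m\le F+\log U$.

If $\omega>1$, a classifier with score $s$ is either $[s>0]$ or $[s\ge0]$. Since $X$ is finite, the latter equals $[s+\varepsilon>0]$ for small $\varepsilon>0$. So every classifier has the form $[f>0]$, with $f$ in the space $V$ of its forest. Lemmas 1 and 2 give

$$2^m\le2^dU\cdot e^d\,2^{m/2}.$$

Taking logarithms, $m\le2d\log(2e)+2\log U$.

**Lower bound.** Fix any forest. For each $v\in B$, choose an instance $x_v$ that reaches $v$ and is 0 on all features outside the tree of $v$. The trees share no features, so in every other tree $x_v$ reaches the same leaf as $\mathbf 0$. Therefore

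$$\mathbf 1_u(\mathbf 0)=0\quad\text{and}\quad\mathbf 1_u(x_v)=[u=v]\qquad\text{for all }u,v\in B.$$

In particular, $\mathbf 0$ and the instances $x_v$ are $d$ distinct points. Given any signs $\sigma_0,\sigma_v\in\{-1,1\}$, the function

$$f=\sigma_0+\sum_{v\in B}(\sigma_v-\sigma_0)\,\mathbf 1_v$$

belongs to $V$, so it is a score. It takes the value $\sigma_0$ at $\mathbf 0$ and $\sigma_v$ at $x_v$. Hence the $d=F-\omega+1$ points are shattered. ∎

**Remark.** The theorem also holds if $p$ and the $p_v$ must be the probabilities of a single joint distribution. The upper bound passes to this subfamily. For the lower bound, take $P(x,y)$ proportional to $2^{yf(x)}$, with $f$ as above. Since $f$ is a sum of functions of disjoint groups of features, the leaves reached in different trees are independent given $y$. The naïve Bayes score of $P$ therefore equals the true log-odds given those leaves, which is $f$.
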